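\documentclass[leqno,12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\SO}{SO}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\vspace{-2cm} The limits of geodesic methods for\\ Wasserstein enclosing balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepping along geodesics towards furthest points solves the minimal enclosing ball problem at a dimension-free rate in Hadamard spaces and in small CAT($\kappa$) spaces. We ask what such methods, started from the data, can guarantee in 2-Wasserstein space when the dimension and the number of data are unrestricted. For every $N$ and $\epsilon>0$ we construct finitely many smooth densities for which no sequence of $N$ geodesic interpolations approximates the optimal radius to a factor better than $2-\epsilon$. This is sharp, since every data point achieves the factor $2$. For nondegenerate Gaussians, with no diameter constraint, we prove a lower bound of $\sqrt2-\epsilon$. For general densities, if we allow unlimited steps, along with mixtures and convex combinations of optimal transport maps, then the best possible factor is exactly $\sqrt2$.
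\end{abstract}

\medskip

Given a finite set $A$ in a metric space, write $f(x)$ for the distance from a point $x$ to the furthest point of $A$. The \textit{minimal enclosing ball problem} is to minimize $f$, and the value $r(A)=\inf f$ is the \textit{radius} of $A$. We measure the quality of a candidate center $x$ by its \textit{approximation factor} $f(x)/r(A)$. By the triangle inequality, every point of $A$ has factor at most $2$. The task of an algorithm is to improve on that number.

In Euclidean space, B\u{a}doiu and Clarkson \cite{BC} did so with the iteration
\begin{equation}\label{eq:alg}
x^0\in A,\qquad x^{k+1}=(1-t_k)x^k+t_k\bar a^k,
\end{equation}
where $\bar a^k\in A$ is furthest from $x^k$ and $t_k\in[0,1]$. Reading the right-hand side as a point on a geodesic, we can run the iteration in any geodesic space. It was analyzed on Riemannian manifolds in \cite{AN} and on Hadamard spaces in \cite{LLN}. Recently, Goodwin and Lewis \cite{GL} showed that $N$ steps bring the approximation factor down to $1+O(\frac1N)$ in every Hadamard space, and to $1+O(\frac{1}{\sqrt N})$ in every complete CAT($\kappa$) space of diameter less than $\frac{\pi}{2\sqrt\kappa}$. Their constants involve neither the dimension nor the size of $A$.

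Among the motivations in \cite{GL} is the enclosing ball problem for probability measures under the Wasserstein distance \cite{Wang}. Wasserstein space is geodesic, but in dimensions above one it has no upper curvature bound. Goodwin and Lewis point to a subspace that does have one: the centered Gaussians whose covariance eigenvalues are at least some $\lambda>0$. It is natural to hope that some guarantee survives without the diameter constraint, or for general measures, perhaps at a slower rate or with a limiting factor between $1$ and $2$.

We prove three lower bounds for methods that start from the data. In each, the dimension and the size of $A$ grow as the bound is approached.
\begin{itemize}
\item For smooth compactly supported densities, no fixed number of geodesic interpolations guarantees any factor below $2$ (Theorem \ref{thm:two}).
\item For nondegenerate Gaussians, no fixed number of geodesic interpolations guarantees any factor below $\sqrt2$ (Theorem \ref{thm:gauss}).
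\item For smooth compactly supported densities, no factor below $\sqrt2$ can be guaranteed even in the limit, and even if we may also form mixtures and average optimal transport maps (Theorem \ref{thm:hamming}). A single mixture always achieves $\sqrt2$ (Proposition \ref{prop:mix}).
\end{itemize}
These bounds concern the set of reachable measures. They therefore hold for every stepsize rule, adaptive or random, and for algorithms that know the optimal center in advance. All the geodesics available to the algorithm are unique, so tie-breaking plays no role.

The closest earlier work concerns Wasserstein \textit{barycenters}, which minimize the mean squared distance to $A$. The fixed-point iteration of \cite{AE} can have spurious fixed points \cite[Example 3.1]{AE}. For discrete measures, Borgwardt \cite{Bor} and von Lindheim \cite{Lin} approximate the barycenter objective within a factor of two, and construct bad examples for their particular algorithms. Computing barycenters to high accuracy is NP-hard \cite{AB}, whereas our bounds restrict the operations but need no complexity assumption. Oracle lower bounds for geodesically convex optimization, such as \cite{CB,Cris}, show that negative curvature slows convergence. The obstruction here is closer to the classical fact that, in non-Euclidean normed spaces, centers can lie outside the convex hull of the data \cite{Klee}.

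We work throughout in the following setting.

\begin{assumption}\label{ass:A}~
\begin{enumerate}[label=(\roman*)]
\item $E$ is a Euclidean space of finite dimension $d$, and $\mathcal P_2(E)$ is the set of Borel probability measures on $E$ with finite second moment.
\item The distance $W$ on $\mathcal P_2(E)$ is given by $W^2(\rho,\rho')=\min_\pi\int|p-q|^2\,d\pi(p,q)$, the minimum being over couplings $\pi$ of $\rho$ and $\rho'$.
\item $A$ is a finite subset of $\mathcal P_2(E)$ with at least two elements, the objective is $f(\rho)=\max_{\mu\in A}W(\rho,\mu)$, and $r(A)$ is the infimum of $f$ over $\mathcal P_2(E)$.
\end{enumerate}
\end{assumption}

\noindent
We use three standard facts \cite[Chapters 6 and 7]{AGS}. Convergence in $W$ is weak convergence together with convergence of second moments. The geodesics from $\rho$ to $\rho'$ are exactly the curves whose point at parameter $t\in[0,1]$ is the image of a fixed optimal coupling under $(p,q)\mapsto(1-t)p+tq$. Finally, by Brenier's theorem, if $\rho$ has a density then the optimal coupling is unique, and is induced by an \textit{optimal map} that is the gradient of a convex function.

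\begin{definition}\label{def:hull}
Set $H_0(A)=A$, and let $H_{k+1}(A)$ be the union of all geodesics with both endpoints in $H_k(A)$.
\end{definition}

\noindent
This is the usual iterative construction of the convex hull (see \cite{Ber}, for example). The set $H_N(A)$ contains the iterates $x^0,\dots,x^N$ of \eqref{eq:alg}. It also contains everything that any other method can build from $A$ in $N$ rounds of geodesic interpolation, however many interpolations each round contains.

Geodesic steps are a special case of a broader operation. Consider measures $\rho_0,\rho_1,\dots,\rho_k\in\mathcal P_2(E)$ with densities, let $T_i$ be the optimal map from $\rho_0$ to $\rho_i$, and let $w_1,\dots,w_k\ge0$ sum to one. We call the image of $\rho_0$ under $\sum_iw_iT_i$ a \textit{transport average}. Taking $k=2$ and $\rho_1=\rho_0$ gives the geodesic from $\rho_0$ to $\rho_2$. Other choices give generalized geodesics \cite[Section 9.2]{AGS} and the steps of the fixed-point iteration in \cite{AE}. The next two lemmas are essentially known: compare \cite[Remark 3.2]{AE} for the first, and the treatment of group actions in \cite{LV} for the second.

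\begin{lemma}\label{lem:density}
If $\rho_0,\dots,\rho_k$ have densities bounded by $\Lambda$, then so does each of their transport averages.
\end{lemma}

\begin{proof}
Write $T_i=\nabla\varphi_i$ with $\varphi_i$ convex, set $\varphi=\sum_iw_i\varphi_i$, and let $h_0$ be the density of $\rho_0$. The transport average has a density $h$, by \cite[Theorem 3.1]{AE}. Whenever the gradient of a convex function $\psi$ carries $h_0$ to a density $h'$, the equation $h_0=(h'\circ\nabla\psi)\det\nabla^2\psi$ holds $\rho_0$-almost everywhere, with the Hessian in Alexandrov's sense \cite[Theorem 4.8]{Vil}. Hence $\det\nabla^2\varphi_i\ge h_0/\Lambda$ for each $i$. Since $\det^{1/d}$ is concave on positive semidefinite matrices, $\det\nabla^2\varphi\ge h_0/\Lambda$. The same equation now gives $h\circ\nabla\varphi\le\Lambda$ almost everywhere for $\rho_0$, so $h\le\Lambda$ almost everywhere.
\end{proof}

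\begin{lemma}\label{lem:group}
Let $G$ be a compact group acting on $E$ by linear isometries, and let $\rho,\rho'\in\mathcal P_2(E)$ be $G$-invariant.
\begin{enumerate}[label=(\roman*)]
\item Every coupling $\pi$ of $\rho$ and $\rho'$ satisfies $W^2(\rho,\rho')\le\int\dist^2(p,Gq)\,d\pi(p,q)$.
\item For an optimal coupling, $|p-q|=\dist(p,Gq)$ almost surely.
\item Transport averages of $G$-invariant measures are $G$-invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(p,q)$ have law $\pi$, and measurably select $h\in G$ with $|p-hq|=\dist(p,Gq)$. Let $k\in G$ be Haar distributed and independent of $(p,q)$. Conditionally on $(p,q)$, the element $kh$ is also Haar distributed, so $(kp,khq)$ couples $\rho$ and $\rho'$. This proves (i), and (ii) follows because $\dist(p,Gq)\le|p-q|$. If $\rho$ has a density and $T$ is the optimal map to $\rho'$, then $h^{-1}\circ T\circ h$ is also optimal for each $h\in G$. By uniqueness, $T$ commutes with $h$ almost everywhere. The same is then true of convex combinations of such maps, proving (iii).
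\end{proof}

Our first construction imitates the unit sphere $S$ in $\R^n$, with its angular distance $\theta$. Every point of $S$ is at distance almost $\pi$ from some point of a fine net. When $n$ is large, however, the uniform measure on $S$ has root-mean-square distance only about $\frac\pi2$ from every point. Thus spreading out halves the radius. A geodesic between two point masses can spread out only if they are antipodal, and general position keeps antipodal pairs out of reach for as many rounds as we like.

\begin{lemma}\label{lem:net}
For any $\eta\in(0,1)$ and integers $N\ge1$ and $n\ge2^N$, there are compact sets $B_0\subset B_1\subset\dots\subset B_N\subset S$, with $B_0$ finite, having the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $z\in S$, some $b\in B_0$ satisfies $\theta(z,b)\ge\pi-\eta$.
\item For $k<N$, no two points of $B_k$ are antipodal, and the shortest arc between any two points of $B_k$ lies in $B_{k+1}$.
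\end{enumerate}
\end{lemma}

\begin{proof}
Perturb a finite $\frac\eta2$-net of $S$, one point at a time, to obtain an $\eta$-net $B_0$ in which any $n$ or fewer distinct points are linearly independent. Approximating $-z$ gives (i). Let $B_k$ be the compact set of unit vectors that are nonnegative combinations of at most $2^k$ points of $B_0$. If $k<N$ and $x,y\in B_k$, then $x+y$ is a nontrivial nonnegative combination of at most $2^N$ points of $B_0$, so it is nonzero. The shortest arc from $x$ to $y$ consists of the unit vectors that are nonnegative combinations of $x$ and $y$, so it lies in $B_{k+1}$.
\end{proof}

Next we realize $S$, approximately, as a family of group orbits in Euclidean space. The construction is a discrete version of the parallel transport map, which presents a compact Lie group as a quotient of Hilbert space \cite{TT}. For related embeddings of finite metric spaces, see \cite{Zol}. We need control of line segments as well as distances.

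For an integer $m\ge1$, give $E=(\R^{n\times n})^m$ the norm $|g|^2=\frac m2\sum_j\|g_j\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Fix $e\in S$, and define
\[
M=\SO(n)^m\subset E,\qquad \Pi(g)=g_1g_2\cdots g_me,\qquad M_x=\{g\in M:\Pi(g)=x\}.
\]
The group $G=\{h\in\SO(n)^m:h_me=e\}$ acts on $E$ by the linear isometries $g_j\mapsto h_{j-1}g_jh_j^{-1}$, where $h_0=I$. This action preserves $M$ and $\Pi$. Furthermore, if $g,g'\in M_x$, then the element $h_j=(g_1'\cdots g_j')^{-1}g_1\cdots g_j$ of $G$ carries $g$ to $g'$. Thus each fiber $M_x$, for $x\in S$, is a single orbit.

\begin{lemma}\label{lem:sphere}
Consider any points $g,g'\in M$.
\begin{enumerate}[label=(\roman*)]
\item For all $y\in S$ we have $\dist(g,M_y)\le\theta(\Pi(g),y)$.
\item If $|g-g'|\le4$, then there is a curve $c\colon[0,1]\to M$ from $g$ to $g'$ such that $\Pi\circ c$ has speed at most $|g-g'|+\frac{28}{\sqrt m}$ and
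\[
|c(t)-(1-t)g-tg'|~\le~\frac7{\sqrt m}\qquad\text{for all }t\in[0,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), set $x=\Pi(g)$. A planar rotation gives a skew-symmetric matrix $X$ with $\exp(X)x=y$ and $\|X\|_F=\sqrt2\,\theta(x,y)$. With $p_0=I$ and $p_j=g_1\cdots g_j$, define $\tilde g_j=p_{j-1}^{-1}\exp(X/m)\,p_j$. By induction $\tilde g_1\cdots\tilde g_j=\exp(jX/m)\,p_j$, so $\tilde g\in M_y$. Moreover
\[
\|\tilde g_j-g_j\|_F~=~\|\exp(X/m)-I\|_F~\le~\frac{\sqrt2\,\theta(x,y)}m,
\]
so $|\tilde g-g|\le\theta(x,y)$.

For (ii), write $g_j'=g_j\exp(X_j)$, where $X_j$ is skew-symmetric with eigenvalues of modulus at most $\pi$, and set $c_j(t)=g_j\exp(tX_j)$. The curve $c$ has constant speed $\ell$, where $\ell^2=\frac m2\sum_j\|X_j\|_F^2$. Comparing eigenvalues shows $\|X_j\|_F\le\frac\pi2\|\exp(X_j)-I\|_F$, so $\ell\le\frac\pi2|g-g'|\le2\pi$. Hence
\[
|c''(t)|^2~=~\frac m2\sum_j\|X_j^2\|_F^2~\le~\frac m2\Big(\sum_j\|X_j\|_F^2\Big)^2~=~\frac{2\ell^4}m~\le~\frac{56^2}m.
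\]
A curve on $[0,1]$ deviates from its chord by at most $\frac18\sup|c''|$, which gives the displayed bound. Taylor's theorem gives $\ell=|c'(0)|\le|g-g'|+\frac{28}{\sqrt m}$. Finally, the operator norm of a skew-symmetric matrix is at most $\frac1{\sqrt2}$ times its Frobenius norm. By the product rule and the Cauchy--Schwarz inequality, $\Pi\circ c$ therefore has speed at most $\frac1{\sqrt2}\sum_j\|X_j\|_F\le\ell$.
\end{proof}

We can now show that, in the worst case, a fixed budget of geodesic steps is no better than none.

\begin{theorem}\label{thm:two}
For any integer $N\ge1$ and any $\epsilon>0$, there is an instance of Assumption \ref{ass:A} in which the measures in $A$ have smooth compactly supported densities and
\[
f(\rho)~\ge~(2-\epsilon)\,r(A)\qquad\text{for all }\rho\in H_N(A).
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,\frac15)$ and $n\ge\max\{2^N,\eta^{-2}\}$, and take the sets $B_k$ from Lemma \ref{lem:net}. For $x,y\in B_{N-1}$ and $t\in[0,1]$, let $z_t(x,y)$ be the point a fraction $t$ of the way along the shortest arc from $x$ to $y$. For $s>0$, let $\omega(s)$ be the supremum of $\theta(z',z_t(x,y))$ over all such $x,y,t$ and all $z'\in S$ satisfying
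\begin{equation}\label{eq:near}
\theta(x,z')\le t\,\theta(x,y)+s\qquad\text{and}\qquad\theta(z',y)\le(1-t)\,\theta(x,y)+s.
\end{equation}
Since $x$ and $y$ are not antipodal, $z_t(x,y)$ is continuous in $(x,y,t)$ and is the only solution of \eqref{eq:near} when $s=0$. By compactness, $\omega(s)\to0$ as $s\downarrow0$. Define the increasing sequence
\[
\delta_0=\frac1{\sqrt m},\qquad\delta_{k+1}=8\delta_k+\omega(32\delta_k).
\]
The function $\omega$ does not depend on $m$, so we can choose $m$ large enough that $\delta_N\le\eta$.

For $b\in B_0$, let $\mu_b$ be the $G$-invariant probability measure on the orbit $M_b$, convolved with a smooth radial probability density supported in the ball of radius $\delta_0$. Set $A=\{\mu_b:b\in B_0\}$. These measures are $G$-invariant and have smooth compactly supported densities. By Lemmas \ref{lem:density} and \ref{lem:group}(iii), every measure in $H_N(A)$ has a density and is $G$-invariant.

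We claim that for $k\le N$, each measure in $H_k(A)$ is supported within distance $\delta_k$ of $M_z$ for some $z\in B_k$. This is clear for $k=0$. Suppose that it holds for some $k<N$, and consider $\rho,\rho'\in H_k(A)$, with corresponding points $x,y\in B_k$. By Lemma \ref{lem:group}(ii), almost every pair $(p,q)$ in their optimal coupling satisfies $|p-q|=\dist(p,Gq)$. Choose $g\in M_x$ and $g'\in M_y$ within distance $\delta_k$ of $p$ and $q$ respectively. Since $M_y=Gg'$, Lemma \ref{lem:sphere}(i) shows $\dist(p,Gq)\le\theta(x,y)+2\delta_k$, and hence
\[
|g-g'|~\le~\theta(x,y)+4\delta_k~\le~4.
\]
Let $c$ be the curve from Lemma \ref{lem:sphere}(ii). Its image $\Pi\circ c$ runs from $x$ to $y$ with speed at most $\theta(x,y)+32\delta_k$. For each $t$, the point $z'=\Pi(c(t))$ therefore satisfies \eqref{eq:near} with $s=32\delta_k$. Setting $z=z_t(x,y)\in B_{k+1}$ and using both parts of Lemma \ref{lem:sphere}, we obtain
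\[
\dist\big((1-t)p+tq,\,M_z\big)~\le~\delta_k+7\delta_0+\theta(z',z)~\le~\delta_{k+1}.
\]
The point $z$ does not depend on $(p,q)$, so the claim follows.

Now consider any $\rho\in H_N(A)$, with corresponding point $z$, and choose $b\in B_0$ with $\theta(z,b)\ge\pi-\eta$. All points $g\in M_z$ and $g'\in M_b$ satisfy $|g-g'|\ge\theta(z,b)-28\delta_0$. Indeed, this follows from Lemma \ref{lem:sphere}(ii) if $|g-g'|\le4$, and is trivial otherwise. The supports of $\rho$ and $\mu_b$ are thus at least $\theta(z,b)-30\delta_N$ apart, so
\begin{equation}\label{eq:lower}
f(\rho)~\ge~\pi-31\eta.
\end{equation}

On the other hand, let $\nu$ be the Haar probability measure on $M$. It is $G$-invariant, and if $g$ has law $\nu$ then $x=\Pi(g)$ is uniform on $S$. For any $b\in B_0$ we have
\[
\theta(x,b)~=~\frac\pi2-\arcsin\ip xb~\le~\frac\pi2\big(1+|\ip xb|\big)
\qquad\text{and}\qquad
\Ex\ip xb^2=\frac1n\le\eta^2.
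\]
Lemma \ref{lem:sphere}(i) gives $\dist(g,Gq)\le\theta(x,b)+\delta_0$ for all $q\in\supp\mu_b$. Applying Lemma \ref{lem:group}(i) to the product coupling, we deduce
\begin{equation}\label{eq:upper}
r(A)~\le~f(\nu)~\le~\frac\pi2(1+\eta)+\eta.
\end{equation}
For small $\eta$, inequalities \eqref{eq:lower} and \eqref{eq:upper} imply the result.
\end{proof}

\noindent
In particular, neither complexity theorem of \cite{GL} extends to Wasserstein space with a rate independent of the instance, however slow that rate may be.

We turn next to Gaussians. Geodesics between nondegenerate centered Gaussians consist of such Gaussians, so \eqref{eq:alg} becomes an iteration on positive-definite matrices. We first build an example from singular matrices, and then perturb it using the following routine observation.

\begin{lemma}\label{lem:stable}
Suppose $\rho_i\to\rho$ and $\rho_i'\to\rho'$ in $\mathcal P_2(E)$, and $t_i\to t$ in $[0,1]$. For each $i$, take the point at parameter $t_i$ on a geodesic from $\rho_i$ to $\rho_i'$. Then a subsequence of these points converges to the point at parameter $t$ on some geodesic from $\rho$ to $\rho'$.
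\end{lemma}

\begin{proof}
The corresponding optimal couplings have convergent marginals, so a subsequence converges weakly to a coupling $\pi$ of $\rho$ and $\rho'$. The second moments of a coupling are determined by its marginals, so the subsequence converges in $\mathcal P_2(E\times E)$. Hence the transport costs converge, showing that $\pi$ is optimal, and the images under $(p,q)\mapsto(1-t_i)p+t_iq$ converge as required.
\end{proof}

The singular example again uses Lemma \ref{lem:net}. This time we represent the sphere by the classical family of mutually isoclinic subspaces arising from a Clifford algebra \cite{Wolf}.

\begin{theorem}\label{thm:gauss}
For any integer $N\ge1$ and any $\epsilon,\lambda>0$, there is an instance of Assumption \ref{ass:A} and a measure $\nu$ such that $A\cup\{\nu\}$ consists of centered Gaussians with covariance eigenvalues at least $\lambda$, and
\[
f(\rho)~\ge~(\sqrt2-\epsilon)\,f(\nu)\qquad\text{for all }\rho\in H_N(A).
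\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and $n=2^N$, and take the sets $B_k$ from Lemma \ref{lem:net}. Let $d=2^n$. The symmetric traceless $d\times d$ matrices
\[
\gamma_i~=~\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(n-i)}\qquad(i=1,\dots,n)
\]
anticommute and square to the identity. Hence $\gamma(x)=\sum_ix_i\gamma_i$ satisfies $\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2\ip xyI$. For $x\in S$, the matrix $P_x=\frac12(I+\gamma(x))$ is an orthogonal projection of rank $\frac d2$. For $x,y\in S$ and $c=\cos\frac12\theta(x,y)$, direct calculation shows
\begin{equation}\label{eq:cliff}
P_xP_yP_x=c^2P_x\qquad\text{and}\qquad P_xP_y+P_yP_x=c^2I+\tfrac12\gamma(x+y).
\end{equation}

For $a>0$, let $\mu_{x,a}$ be the centered Gaussian with covariance $\frac{2a^2}dP_x$, which has second moment $a^2$. If $(U,V)$ couples $\mu_{x,a}$ and $\mu_{y,a'}$, then $|P_yU|=c|U|$ by \eqref{eq:cliff}, so
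\[
\Ex\ip UV~=~\Ex\ip{P_yU}V~\le~caa'
\]
by the Cauchy--Schwarz inequality. Consequently
\begin{equation}\label{eq:cone}
W^2(\mu_{x,a},\mu_{y,a'})~\ge~a^2+a'^2-2caa'.
\end{equation}
If $c>0$, then the Cauchy--Schwarz inequality is tight exactly when $V=\frac{a'}{ca}P_yU$ almost surely. By \eqref{eq:cliff}, this choice of $V$ does have law $\mu_{y,a'}$, so it gives the unique optimal coupling. Each point on the resulting geodesic is the law of $(\alpha I+\beta P_y)U$ for some $\alpha,\beta\ge0$, not both zero. Its covariance is a positive multiple of
\[
\alpha^2P_x+\alpha\beta\Big(c^2I+\tfrac12\gamma(x+y)\Big)+\beta^2c^2P_y~=~\tau I+\gamma(w),
\]
where $\tau>0$ and $w$ is a nonnegative combination of $x$ and $y$. This matrix has rank at most $\frac d2$ and eigenvalues $\tau\pm|w|$, so $|w|=\tau$. It therefore equals $2\tau P_z$, where $z=w/|w|$ lies on the shortest arc from $x$ to $y$.

Set $A_0=\{\mu_{b,1}:b\in B_0\}$, with objective $f_0$. By Lemma \ref{lem:net}(ii) and induction on $k\le N$, each measure in $H_k(A_0)$ has the form $\mu_{z,a}$ with $z\in B_k$ and $a>0$. Lemma \ref{lem:net}(i) and inequality \eqref{eq:cone} give
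\[
f_0(\mu_{z,a})^2~\ge~a^2+1-2a\sin\tfrac\eta2~\ge~\cos^2\tfrac\eta2.
\]
On the other hand, let $\nu$ be the law of a centered Gaussian vector $Z$ with covariance $\frac1{2d}I$. For each $b\in B_0$, the vector $2P_bZ$ has law $\mu_{b,1}$, and $2P_bZ-Z=\gamma(b)Z$ has the same norm as $Z$. Thus $f_0(\nu)\le\frac1{\sqrt2}$.

Finally, form $A_\zeta$, with objective $f_\zeta$, by adding $\zeta I$ to each covariance matrix in $A_0$. As $\zeta\downarrow0$, these measures converge to their counterparts in $A_0$, so $f_\zeta\to f_0$ uniformly. By Lemma \ref{lem:stable} and induction on $N$, any sequence $\rho_i\in H_N(A_{\zeta_i})$ with $\zeta_i\downarrow0$ has a subsequence converging to a point of $H_N(A_0)$. Hence
\[
\liminf_{\zeta\downarrow0}~\inf_{\rho\in H_N(A_\zeta)}\frac{f_\zeta(\rho)}{f_\zeta(\nu)}~\ge~\sqrt2\cos\tfrac\eta2.
\]
Choose $\eta$ and then $\zeta>0$ small. Dilating $E$ preserves the ratio and raises all the covariance eigenvalues above $\lambda$.
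\end{proof}

\noindent
Thus, even for the matrix space singled out in \cite{GL}, the diameter constraint in \cite[Theorem 2]{GL} cannot simply be dropped, and no other method based on geodesic interpolation can remedy this. Theorem \ref{thm:gauss} does not exclude rates that depend on the ratio of the diameter to $\sqrt\lambda$.

Both constructions suggest two ways out. The instance depends on $N$, so we might just run longer. The good center is more diffuse than the iterates, so we might allow \textit{mixtures}: convex combinations $\sum_ip_i\mu_i$ in the linear space of measures. Mixtures do help. The following result adds a minimax step to the known factor-two argument for barycenters \cite[Propositions 4.2 and 4.3]{Lin}.

\begin{proposition}\label{prop:mix}
If Assumption \ref{ass:A} holds, then some mixture $\rho$ of the measures in $A$ satisfies $f(\rho)\le\sqrt2\,r(A)$.
\end{proposition}

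\begin{proof}
Write $A=\{\mu_1,\dots,\mu_k\}$ and $D_{ij}=W^2(\mu_i,\mu_j)$. Given any $\nu\in\mathcal P_2(E)$, glue optimal couplings to obtain random vectors $Z,Y_1,\dots,Y_k$ such that each $(Z,Y_i)$ couples $\nu$ and $\mu_i$ optimally. Every probability vector $w$ satisfies
\begin{equation}\label{eq:pair}
\sum_{i,j}w_iw_jD_{ij}~\le~\Ex\sum_{i,j}w_iw_j|Y_i-Y_j|^2~\le~2\,\Ex\sum_iw_i|Y_i-Z|^2~=~2\sum_iw_iW^2(\nu,\mu_i).
\end{equation}
Taking the infimum over $\nu$ shows $\min_i\sum_jD_{ij}w_j\le2r(A)^2$ for all $w$. By the minimax theorem, some probability vector $p$ satisfies $\sum_ip_iD_{ij}\le2r(A)^2$ for all $j$. Mixing optimal couplings shows that $\rho=\sum_ip_i\mu_i$ satisfies $W^2(\rho,\mu_j)\le\sum_ip_iD_{ij}$.
\end{proof}

\noindent
The weights solve a linear program in the pairwise distances, and the method takes no geodesic steps. Our last theorem shows that adding such steps, in any number, cannot improve its guarantee.

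\begin{definition}
A set $K\subset\mathcal P_2(E)$ of measures with densities is a \textit{trap} if it is compact and contains all mixtures and all transport averages of its members.
\end{definition}

\noindent
A trap containing $A$ contains every set $H_N(A)$. It also contains every limit of measures built from $A$ by mixtures and transport averages, in any order.

The construction uses the Hamming code \cite{Ham}. Each data measure describes a random sign vector, together with a label recording its syndrome, shifted by an amount that identifies the measure. The labels sit at the vertices of a regular simplex with sides slightly longer than $2$. Flipping a single sign moves a point by $2$ and can produce any change of syndrome, so optimal transport always flips a sign and leaves the label alone. A good center does the opposite: it keeps the signs and moves the label to a point at distance about $\sqrt2$ from all the vertices.

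\begin{theorem}\label{thm:hamming}
For any $\epsilon>0$, there is an instance of Assumption \ref{ass:A} in which the measures in $A$ have smooth compactly supported densities, along with a trap $K\supset A$, such that
\[
f(\rho)^2~\ge~\frac1{|A|}\sum_{\mu\in A}W^2(\rho,\mu)~\ge~(2-\epsilon)\,r(A)^2\qquad\text{for all }\rho\in K.
\]
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\frac12)$ and an integer $m>4/\delta^2$. Let $Q=\mathbb F_2^m$ and $J=Q\setminus\{0\}$. Under coordinatewise multiplication, $G=\{\pm1\}^J$ is a group, and the \textit{syndrome}
\[
\sigma(s)~=\sum_{j\in J\,:\,s_j=-1}j
\]
is a homomorphism from $G$ to $Q$. Let $E=\R^J\times\R^Q$, and denote the standard basis of $\R^Q$ by $\{e_u\}$. Each $s\in G$ acts isometrically on $E$, changing signs in the first factor and permuting the basis of the second by $e_u\mapsto e_{u+\sigma(s)}$. With $L=\sqrt2(1+3\delta)$, define convex cells and orbits
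\begin{align*}
C_u&=[-1-\delta,1+\delta]^J\times\{y:|y-Le_u|\le\delta\},\\
O_u&=\{(s,Le_{u+\sigma(s)}):s\in G\},
\end{align*}
for $u\in Q$. The points $Le_u$ are at mutual distance $2+6\delta$, so the cells are disjoint, and $G$ permutes them. Let $\mu_u$ be the uniform measure on $O_u$, convolved with a fixed smooth radial probability density supported in the ball of radius $\delta$. Set $A=\{\mu_u:u\in Q\}$, and let $\Lambda$ bound the densities of these $2^m$ distinct measures. Let $K$ consist of all $G$-invariant probability measures supported on $\bigcup_uC_u$ with density at most $\Lambda$.

Clearly $K$ contains $A$ and is closed under mixtures. It is compact, because it is a weakly closed set of probability measures on a fixed compact set. To handle transport averages, consider points $p=(x,y)\in C_u$ and $q=(x',y')\in C_v$ with $u\ne v$. Let $s\in G$ flip only the coordinate $j=u+v$. Then $sq\in C_u$, and the flip changes $|x-x'|^2$ by $4x_jx_j'$, so
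\[
|p-sq|^2~\le~|x-x'|^2+4(1+\delta)^2+4\delta^2~<~|x-x'|^2+(2+4\delta)^2~\le~|p-q|^2.
\]
By Lemma \ref{lem:group}(ii), the optimal map between any two members of $K$ therefore keeps almost every point in its own cell. Since the cells are convex, convex combinations of such maps do the same. Transport averages of members of $K$ are thus supported on $\bigcup_uC_u$, and they belong to $K$ by Lemmas \ref{lem:density} and \ref{lem:group}(iii). Hence $K$ is a trap.

We next show that each point $p=(x,y)$ of a cell $C_v$ is far from most of the orbits. Suppose that $p$ is at distance less than $2-\delta$ from the point $(s,Le_{u+\sigma(s)})$ of $O_u$. Comparing second components shows $u=v+\sigma(s)$, and comparing first components shows
\begin{equation}\label{eq:close}
|x-s|~<~2-\delta.
\end{equation}
If two sign vectors satisfying \eqref{eq:close} differ in coordinate $j$, then one of them is at distance at least $1+|x_j|$ from $x$, so $|x_j|<1-\delta$. Every coordinate with $|x_j|<1-\delta$ contributes more than $\delta^2$ to $|x-s|^2<4$, so there are at most $4/\delta^2$ such coordinates. Thus at most $2^{4/\delta^2}$ sign vectors satisfy \eqref{eq:close}. Consequently $\dist(p,\supp\mu_u)\ge2-2\delta$ for all but at most $2^{4/\delta^2}$ values of $u$. Every $\rho\in K$ therefore satisfies
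\begin{align*}
\frac1{2^m}\sum_uW^2(\rho,\mu_u)~&\ge~\int\frac1{2^m}\sum_u\dist^2(p,\supp\mu_u)\,d\rho(p)\\
&\ge~4(1-\delta)^2\big(1-2^{4/\delta^2-m}\big).
\end{align*}

On the other hand, let $\nu$ be uniform on the points $(s,0)$ for $s\in G$. Moving $(s,0)$ to $(s,Le_{u+\sigma(s)})$ and then smoothing shows $W(\nu,\mu_u)\le L+\delta$ for every $u$. Hence $r(A)\le\sqrt2(1+3\delta)+\delta$. Choosing $\delta$ small and then $m$ large completes the proof.
\end{proof}

\noindent
Together, Proposition \ref{prop:mix} and Theorem \ref{thm:hamming} identify $\sqrt2$ as the exact worst-case factor for methods that build on the data by mixtures and transport averages. The theorem also gives the exact factor for barycenters. The minimum of the mean squared distance to $A$ is at most $r(A)^2$, so every measure in $K$ exceeds that minimum by a factor of at least $2-\epsilon$. By \eqref{eq:pair}, the best data point is always within a factor of $2$. In the worst case, then, the fixed-point iteration of \cite{AE} is no better than selecting a data point, even when it is run to its limit from every mixture of the data.

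Our results concern interpolation from the data. They say nothing about methods that extrapolate, start from an arbitrary measure, or optimize weights on a prescribed support. They also leave three constants undetermined. For finitely many steps on Gaussians, and for unlimited geodesic steps on general measures without mixtures, the best factors lie between $\sqrt2$ and $2$. We have not determined the best factor in any fixed dimension $d\ge2$.

To illustrate the obstruction on a small scale, we close with three Gaussians in the plane, using the iteration \eqref{eq:alg} with the constant stepsize $\Delta=(2(N+1))^{-1/2}$ prescribed in \cite[Theorem 2]{GL}. For $v\in\R^2$, let $[v]$ be the law of $\xi v$, where $\xi$ is a standard normal variable. A coupling $(\xi v,\xi'v')$ has cost $|v|^2+|v'|^2-2\ip v{v'}\Ex(\xi\xi')$. Hence $W([v],[v'])=\min|v\pm v'|$, and if $\ip v{v'}>0$ then the unique geodesic is $t\mapsto[(1-t)v+tv']$. Define
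\[
v_q=(\sqrt{2\Delta},\,q),\qquad A=\big\{[v_{-1}],[v_0],[v_1]\big\},\qquad x^0=[v_0].
\]
If $0\le q\le\Delta$, then $v_q$ has positive inner product with $v_{-1}$, $v_0$ and $v_1$. The furthest point from $[v_q]$ is then $[v_{-1}]$, at distance $1+q$, with a symmetric tie when $q=0$. One step replaces $q$ by $(1-\Delta)q-\Delta\in[-\Delta,0]$. By symmetry, every iterate has the form $[v_q]$ with $|q|\le\Delta$, so its objective value is at least $1$. However, the measure $[(0,\frac12)]$ is within distance $\frac12\sqrt{1+8\Delta}$ of all three data points.

Now add $\zeta I$ to the covariance matrices. By Lemma \ref{lem:stable}, as $\zeta\downarrow0$, runs of length $N$ converge along subsequences to runs of the kind just described. For small $\zeta>0$ we thus obtain three positive-definite $2\times2$ matrices for which the iterates $x^0,\dots,x^N$ all have approximation factor at least $2/\sqrt{1+9\Delta}$. As the budget $N$ grows, this bound tends to $2$.

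\end{document}
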